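# Optimal Sampling Designs for Differentially Private Distributed Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sampling can protect a histogram without additive noise when every item has many holders. For $n$ users and $N$ items with at least $m$ holders each, Yang, Tjuawinata, Lam, Zhu and Zhao proposed Bernoulli sampling, with an $(\epsilon,\delta)$ privacy guarantee and squared error $1/((e^\epsilon-1)n)$. We determine the best error over all data-independent sampling designs, allowing repeated selection, nonnegative weights and arbitrary dependence between users. For $\epsilon\le1$, $0\le\delta\le\epsilon/4$, $m\ge2/\epsilon$ and $n\ge2Nm$, it is
$$\Theta\left(\frac{\min\{N,\ \epsilon m,\ \ln(\epsilon/\delta)\}}{\epsilon^2mn}\right).$$
In particular, if each item is held by a fixed fraction of the users, the error drops from order $1/n$ to order $1/n^2$, even with $\delta=0$. For large domains and large $m$ we also find the optimal constant under pure privacy. Our designs run on one secret-shared aggregation.

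## 1 Introduction

Service providers often need to know how many of their users hold each of a list of items, and differential privacy (DP) limits what such counts reveal about any one person. When no server is trusted, the users can randomize their own reports and add them up by secret sharing. Sampling is an attractive way to randomize. Each user only decides how many times her true item is counted, and nobody reports an item she does not hold.

Yang et al. [1] studied the mechanism $\mathtt{DPCS}$, which keeps each user independently with probability $p=1-e^{-\epsilon}$. Its expected squared error is
$$\frac1{(e^\epsilon-1)n}.\tag{1}$$
Their main theorem [1, Theorem 3.1] asserts $(\epsilon,\delta)$-DP whenever every item has at least $m=\beta n$ holders and
$$m\ \ge\ \frac{\max\{(2\pi/\delta)^{2/(N+1)},\ (1/\delta)^{2/N}\}}{2\pi(e^{-\epsilon}-e^{-2\epsilon})}.\tag{2}$$
Condition (2) is in fact insufficient, as we show in Section 2.2. The analyses of sampling followed by thresholding [2], [3] also need $\delta>0$ and $p\le1-e^{-\epsilon}$, so their sampling variance is at least (1). Fixed-size samples can achieve $\delta=0$, but only with $O(\epsilon m)$ sampled users [4], which gives error of order $1/(\epsilon m)$.

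In this work we optimize over the sampling design itself. We construct three designs and prove that no design improves on the best of them by more than a constant factor. Under pure DP, the optimal error is of order (1) times $\min\{1,N/(\epsilon m)\}$, and the gain for small domains requires dependence between users. For large domains and large $m$, we show that (1) is asymptotically the exact optimum under pure DP. It is attained by independent users, although $\mathtt{DPCS}$ itself never satisfies pure DP.

Section 2 fixes the model, and Section 3 gives the results and the mechanisms. Section 4 evaluates the error formulas, Section 5 discusses earlier work, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Preliminaries

### 2.1 Problem Definition

Let $N\ge2$, $m\ge1$ and $n>Nm$ be integers. User $i\in[n]$ holds an item $v_i\in[N]$, encoded as the unit vector $\mathbf e_{v_i}$. Item $j$ has $\Pi_j$ holders, and the target is $\boldsymbol\psi=(\Pi_1,\dots,\Pi_N)/n$. A data set is *admissible* if $\Pi_j\ge m$ for every $j$. This is the assumption made in [1].

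**Definition 2.1 (Sampling design).** A design is a random vector $w\in[0,\infty)^n$ whose law does not depend on the data. It releases
$$\widehat{\boldsymbol\psi}=X/n,\qquad X=\sum_{i=1}^n w_i\mathbf e_{v_i}.$$
Its error, $\mathrm{Err}$, is the maximum of $\mathbb E\|\widehat{\boldsymbol\psi}-\boldsymbol\psi\|_2^2$ over admissible data sets.

This covers sampling with or without replacement, with equal or unequal probabilities, normalized by the expected or the realized sample size. For $\mathtt{DPCS}$, the weight $w_i$ is a Bernoulli variable divided by $p$. If the weights are uncorrelated with mean $1$ and variance $V$, then $\widehat{\boldsymbol\psi}$ is unbiased and
$$\mathrm{Err}=V/n.\tag{3}$$

As in [1], the parties are honest but curious, they have private channels, and the server does not collude with users.

### 2.2 Differential Privacy

**Definition 2.2.** Two admissible data sets are *neighbours* if they differ in one user's item. A design is $(\epsilon,\delta)$-DP if
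$$\Pr\nolimits_v[X\in S]\le e^\epsilon\Pr\nolimits_{v'}[X\in S]+\delta$$
for all neighbours $v,v'$ and all measurable $S$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

Randomized post-processing preserves this property. We write $\mathrm{Err}^*$ for the infimum of the error over all $(\epsilon,\delta)$-DP designs.

**Proposition 2.1.** Bernoulli sampling at rate $p$ is not $(\epsilon,\delta)$-DP for any $\delta<p^{m+1}$.

*Proof.* Take neighbours with $\Pi_1=m+1$ and $\Pi_1=m$. The sample contains $m+1$ copies of item $1$ with probabilities $p^{m+1}$ and $0$, respectively. ∎

For $\epsilon=\ln2$, $\delta=10^{-6}$ and $N=100$, the right side of (2) is below $0.87$. Thus (2) permits $m=1$, whereas Proposition 2.1 requires $\delta\ge1/4$. We therefore use no privacy statement from [1].

### 2.3 Probabilistic Tools

Besides de Finetti's theorem, we use the following standard facts.

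- **(F1)** [5] Consider a Galton–Watson process whose offspring law has mean $\lambda<1$ and variance $\sigma^2$. The size of one tree, root included, has mean $1/(1-\lambda)$ and variance $\sigma^2/(1-\lambda)^3$. The total size of $l$ independent trees equals $x\ge1$ with probability $\frac lx\Pr[S_x=x-l]$, where $S_x$ is a sum of $x$ independent offspring variables.
- **(F2)** [6] The inverse Gaussian law $\mathrm{IG}(1,\Lambda)$ has mean $1$ and variance $1/\Lambda$. A sum of $k$ independent copies has density $k\sqrt{\Lambda/(2\pi x^3)}\,e^{-\Lambda(x-k)^2/(2x)}$ on $x>0$.
- **(F3)** [7, Theorem 4] A continuous convex function of a sample sum has no larger expectation without replacement than with replacement.
- **(F4)** [8], [9] Permute a fixed list of reals uniformly at random. Indicators that depend on disjoint blocks of positions, and are all nondecreasing or all nonincreasing, are negatively associated. Their sum $H$ satisfies $\Pr[H\le\mathbb EH/2]\le e^{-\mathbb EH/8}$.
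- **(F5)** (Paley–Zygmund) If $Z\ge0$, $0<\mathbb EZ^2<\infty$ and $0<\alpha<1$, then $\Pr[Z>\alpha\mathbb EZ]\ge(1-\alpha)^2(\mathbb EZ)^2/\mathbb EZ^2$.

## 3 Proposed Solution

Our main result determines the optimal error up to an absolute constant. We read $\ln(\epsilon/0)$ as $\infty$.

**Theorem 3.1.** Let $0<\epsilon\le1$, $0\le\delta\le\epsilon/4$, $m\ge2/\epsilon$ and $n\ge2Nm$. Put $L=\min\{N,\epsilon m,\ln(\epsilon/\delta)\}$. There is an absolute constant $c>0$ such that
$$\frac{cL}{\epsilon^2mn}\ \le\ \mathrm{Err}^*\ \le\ \frac{128L}{\epsilon^2mn}.$$
The upper bound is attained by unbiased designs. The lower bound also covers biased ones.

For pure DP, the next theorem holds at every privacy level and identifies the sharp constant. Put
$$\epsilon'=\epsilon-\ln(1+1/m),\qquad M=m(e^{-\epsilon}-e^{-2\epsilon}).$$
Condition (2) is a lower bound on this same quantity $M$.

**Theorem 3.2.** Let $\epsilon>0$ and $\delta=0$.

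(a) If $\epsilon'>0$, there is an $\epsilon$-DP design with i.i.d. mean-one weights and error $\dfrac2{(e^{\epsilon'/2}-1)n}$. If $\epsilon'<0$, the only $\epsilon$-DP design with finite error is $w\equiv0$.

(b) If $M\ge8$, there is an $\epsilon$-DP design with i.i.d. mean-one weights and error at most $\dfrac{1+14M^{-1/3}}{(e^\epsilon-1)n}$.

(c) Every $\epsilon$-DP design with independent mean-one weights has error at least $\dfrac1{(e^\epsilon-1)n}$. Over all designs, for fixed $\epsilon,m$ and any sequence $n=n(N)>Nm$,
$$\liminf_{N\to\infty}\ n\,\mathrm{Err}^*\ \ge\ \frac1{e^\epsilon-1+1/m}.$$

By (b) and (c), the optimum is asymptotic to (1) when first $N$ and then $m$ tend to infinity. We now present the three designs. Throughout, $\bar p=1-p$.

### 3.1 Branching Sampling

The obstacle in Proposition 2.1 is that a sampled count cannot exceed the true count. We remove it by counting each sampled user a random number of times. Assume $\epsilon'>0$ and put $r=e^{\epsilon'}-1$. The design uses a parameter $\rho$, the sampling probability $p=r/(r+\rho)$, and one of two offspring laws.

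- **(P)** Take $\rho=1+e^{\epsilon'/2}$ and the Poisson law with mean $1/\rho$.
- **(NB)** When $M\ge8$, take $\gamma=M^{-1/3}$, $\rho=1+\gamma$, $a=1/(mp)$, and the negative binomial law
$$\Pr[\xi=y]=\frac{\Gamma(a+y)}{\Gamma(a)\,y!}\Big(\frac\gamma{1+\gamma}\Big)^a(1+\gamma)^{-y},\qquad y=0,1,\dots$$

The proof of Lemma 3.1 shows that $M\ge8$ implies $r>0$, and that the offspring mean $\lambda$ is below $1$.

> **Algorithm 1: Branching sampling**
> 1. Each user $i$ independently participates with probability $p$.
> 2. A participant lets $W_i$ be the size of a fresh Galton–Watson tree with the chosen offspring law. A non-participant sets $W_i=0$.
> 3. Output $\frac1{\mu n}\sum_iW_i\mathbf e_{v_i}$, where $\mu=\mathbb EW_i=p/(1-\lambda)$.

**Privacy analysis:**

**Theorem 3.3.** With either offspring law, Algorithm 1 is $\epsilon$-DP.

*Proof.* Let $f_k$ be the probability mass function of $W_1+\dots+W_k$. Fix $k\ge m$ and $x\ge1$. Let $B\sim\mathrm{Bin}(k-1,p)$ be independent of $S_x$, and put $h(y)=\Pr[B+S_x=y]$. Conditioning on the number of participants, and using (F1) and $l\binom kl=k\binom{k-1}{l-1}$, gives
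$$f_k(x)=\frac{kp}x\,h(x-1),\qquad f_{k+1}(x)=\frac{(k+1)p}x\big(\bar p\,h(x-1)+p\,h(x-2)\big).\tag{4}$$

We claim that $h(x-2)\le\rho\,h(x-1)$. It suffices that one of the variables $Z\in\{B,S_x\}$ satisfies $\Pr[Z=y-1]\le\rho\Pr[Z=y]$ for $1\le y\le x-1$. Indeed, this inequality is trivial for $y\le0$, and we can then average over the other variable. There are three cases for the ratio $\Pr[Z=y-1]/\Pr[Z=y]$.

- For (P), $S_x$ is Poisson with mean $x/\rho$, and its ratio is $\rho y/x\le\rho$.
- For (NB) with $x\ge mp$, $S_x$ is negative binomial with shape $ax\ge1$, and its ratio is $\rho y/(ax+y-1)\le\rho$.
- For (NB) with $x<mp$, we have $y<kp$, so the ratio for $B$ is $y\bar p/((k-y)p)\le1$.

This proves the claim. Together with (4) and $f_k(0)=\bar p^{\,k}$, it gives, for all $x\ge0$,
$$\bar p\,f_k(x)\ \le\ f_{k+1}(x)\ \le\ (1+1/m)(\bar p+p\rho)f_k(x).\tag{5}$$

The coordinates of the output are independent. Between two neighbours, two counts change from $(k+1,k')$ to $(k,k'+1)$, where $k,k'\ge m$. By (5),
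$$f_{k+1}(x)f_{k'}(x')\le(1+1/m)(1+\rho p/\bar p)\,f_k(x)f_{k'+1}(x').$$
The factor equals $(1+1/m)(1+r)=e^\epsilon$. ∎

**Utility analysis:**

**Lemma 3.1.** The variance $V$ of $w_i=W_i/\mu$ equals $2/(e^{\epsilon'/2}-1)$ for (P). It is at most $(1+14\gamma)/(e^\epsilon-1)$ for (NB).

*Proof.* When $\lambda<1$, (F1) gives
$$V=\frac1p\Big(1+\frac{\sigma^2}{1-\lambda}\Big)-1=\frac\rho r+\frac{\sigma^2}{p(1-\lambda)}.\tag{6}$$
For (P), write $\kappa=e^{\epsilon'/2}$. Then $r=\kappa^2-1$, $p=1-1/\kappa$ and $\lambda=\sigma^2=1/(1+\kappa)$. Both terms on the right of (6) equal $1/(\kappa-1)$.

For (NB), put $p_0=1-e^{-\epsilon}$. Then $mp_0\ge M$, $mp_0^2=M(e^\epsilon-1)$ and $\gamma\le1/2$. We have
$$r=(e^\epsilon-1)\Big(1-\frac1{(m+1)p_0}\Big)\ge(e^\epsilon-1)(1-\gamma^3),\qquad p\ge\frac r{(1+\gamma)e^\epsilon}\ge\frac{p_0}2.$$
Hence $\gamma mp\ge M^{2/3}/2\ge2$, so $\lambda=a/\gamma\le1/2$. Since $\sigma^2=a(1+\gamma)/\gamma^2$, equation (6) gives
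$$V\le(1+\gamma)\Big(\frac1r+\frac2{\gamma^2mp^2}\Big)\le\frac{1+\gamma}{e^\epsilon-1}\Big(\frac1{1-\gamma^3}+8\gamma\Big)\le\frac{1+14\gamma}{e^\epsilon-1}.\qquad∎$$

With (3), this proves the existence claims in Theorem 3.2(a) and (b).

### 3.2 Hidden-Scale Sampling

By Theorem 3.2(c), independent mean-one weights cannot improve on (1) under pure DP. Our second design makes the weights dependent through one random scale that the server does not know.

> **Algorithm 2: Hidden-scale sampling**
> 1. Set $\theta=32N^2/(\epsilon^2m)$. Draw a secret $\Lambda$ from the gamma law with shape $N/2+1$ and rate $\theta/2$.
> 2. Given $\Lambda$, each user independently draws $w_i\sim\mathrm{IG}(1,\Lambda)$.
> 3. Output $\frac1n\sum_iw_i\mathbf e_{v_i}$.

**Privacy analysis:**

**Theorem 3.4.** If $\epsilon m\ge16N$, Algorithm 2 is $\epsilon$-DP.

*Proof.* Multiply the $N$ densities in (F2) and integrate over $\Lambda$. The density of $X$ on $(0,\infty)^N$ is
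$$f_\Pi(x)=C\Big(\prod_j\Pi_jx_j^{-3/2}\Big)G^{-(N+1)},\qquad G=\theta+\sum_j\frac{(x_j-\Pi_j)^2}{x_j},$$
where $C$ does not depend on $\Pi$ or $x$. Regard this formula as a function of real $\Pi\in[m,\infty)^N$. With $d=|x_j-\Pi_j|$,
$$\Big|\frac{\partial\ln G}{\partial\Pi_j}\Big|\le\frac{2d}{\theta x_j+d^2}.$$
If $x_j\ge m/2$, the right side is at most $(\theta x_j)^{-1/2}\le\epsilon/(4N)$. If $x_j<m/2$, then $d>m/2$, and it is at most $2/d\le4/m\le\epsilon/(4N)$.

The segment between two neighbouring histograms stays in $[m,\infty)^N$. Along it, one count $\Pi_j$ rises by one and another count $\Pi_{j'}$ falls by one. Since $|1/\Pi_j-1/\Pi_{j'}|\le1/m$, the total change in $\ln f_\Pi(x)$ is at most
$$\frac1m+2(N+1)\frac\epsilon{4N}\le\frac\epsilon{32}+\frac{3\epsilon}4<\epsilon.\qquad∎$$

**Utility analysis:**

Given $\Lambda$, the weights are independent with mean $1$. They are therefore uncorrelated, with variance
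$$V=\mathbb E[1/\Lambda]=\frac\theta N=\frac{32N}{\epsilon^2m}.\tag{7}$$

**Remark.** To obtain integer multiplicities, put $\mu=\lceil1/V\rceil$, draw $W_i\sim\mathrm{Poisson}(\mu w_i)$ independently given $w$, and use the weights $W_i/\mu$. Given $w$, the new counts are independent $\mathrm{Poisson}(\mu X_j)$ variables, so they are a post-processing of $X$. The weights remain uncorrelated, and their variance is $V+1/\mu\le2V$.

### 3.3 Bernoulli Sampling at a Tuned Rate

For $\delta>0$, Bernoulli sampling becomes optimal in the remaining regime once its rate is allowed to grow with $m$.

**Theorem 3.5.** Let $\epsilon\le1$ and $\ell=\ln(\epsilon/\delta)$, with $1\le\ell\le\epsilon m/5$. Put $V=20\ell/(\epsilon^2m)$. Bernoulli sampling at rate $p=1/(1+V)$ is $(\epsilon,\delta)$-DP and has error $V/n$.

*Proof.* The error follows from (3), since $\bar p/p=V$.

For privacy, consider the changed user together with $m$ other holders of each of her two possible items. The remaining users add an independent vector with the same law under both neighbours. It therefore suffices to compare
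$$P=\mathrm{Bin}(m+1,p)\otimes\mathrm{Bin}(m,p)\quad\text{with}\quad P'=\mathrm{Bin}(m,p)\otimes\mathrm{Bin}(m+1,p).$$
Let $g$ be the mass function of $\mathrm{Bin}(m+1,\bar p)$. At the point $(m+1-y,\,m+1-y')$, these laws have masses $g(y)g(y')y'/((m+1)\bar p)$ and $g(y)g(y')y/((m+1)\bar p)$. So for independent $A,A'\sim g$,
$$\sup_S\big(P(S)-e^\epsilon P'(S)\big)=\frac{\mathbb E(A'-e^\epsilon A)_+}{(m+1)\bar p}\le\frac{\mathbb EZ_+}{(m+1)\bar p},\qquad Z=A'-(1+\epsilon)A.$$

Since $V\le4/\epsilon$, the number $s=\epsilon/(10p)$ is at most $1/2$. A centred Bernoulli variable $\zeta$ satisfies $\mathbb Ee^{t\zeta}\le e^{t^2\mathrm{Var}\,\zeta}$ for $|t|\le1$. Hence
$$\mathbb Ee^{sZ}\le\exp\big((m+1)\bar p\,(-s\epsilon+5s^2p)\big)=e^{-\epsilon^2(m+1)V/20}\le e^{-\ell}.$$
As $Z_+\le e^{sZ}/s$, the supremum is at most $10e^{-\ell}/(\epsilon mV)=\delta/(2\ell)\le\delta$. ∎

*Proof of the upper bound in Theorem 3.1.* Since $m\ge2/\epsilon$, we have $\epsilon'\ge\epsilon/2$. Algorithm 1 with (P) then has $V\le8/\epsilon$, which suffices when $L\ge\epsilon m/16$. Otherwise, either $L=N<\epsilon m/16$ and we use Theorem 3.4 with (7), or $L=\ln(\epsilon/\delta)<\epsilon m/16$ and we use Theorem 3.5. ∎

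### 3.4 Decentralized Implementation

Each design has a version with integer multiplicities $W_i$ of known mean $\mu$, and the constant $128$ holds for these versions too. We aggregate them as in the protocol $\mathtt{DPDS}$ of [1], over $\mathbb F_q$ for a prime $q\ge2\mu n$. User $i$ splits $W_i\mathbf e_{v_i}$ into $n$ additive shares, and every user forwards the sum of the shares she receives. The server sees vectors that are uniform subject to their total. Its view is thus a post-processing of the design's output.

The multiplicities may be unbounded, but reduction modulo $q$ never increases the error. If a count $T_j$ is at least $q\ge2\mu\Pi_j$, then every point of $[0,T_j]$ is at least as close to $\mu\Pi_j$ as $T_j$ is.

**Complexity analysis:**

The aggregation sends the same number of field elements as $\mathtt{DPDS}$. For Algorithm 1 and Bernoulli sampling, $\mu\le2$, so each element grows by $O(1)$ bits. For Algorithm 2 it grows by $O(\log(\epsilon^2m+2))$ bits, and one user must first send $\Lambda$ to the others. The guarantee of Algorithm 2 holds against observers who do not know $\Lambda$, such as the server.

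### 3.5 Optimality

The lower bounds are proved in the Appendix. The idea behind Theorem 3.1 is as follows. Privacy forces an item with $m+t$ holders to receive an estimate near $m$ with probability about $e^{-\epsilon t}$. Accurate nonnegative weights have a Gaussian-type lower tail, so they cannot supply this probability. The design must then sometimes use inaccurate weights. However, the other coordinates reveal this choice except with probability $e^{-\Omega(N)}$. Taking $\epsilon t$ to be a small multiple of $L$ gives the bound.

**Comparison against additive noise:**

Laplace noise has error $8N/(\epsilon^2n^2)$ and needs no assumption on the counts. In the range of Theorem 3.1, the best sampling design has $\Theta(Ln/(Nm))$ times this error. The theorem thus also measures the cost of relying on sampling alone.

## 4 Numerical Evaluation

Table 1 evaluates (6), (7) and Theorem 3.5 at $\epsilon=1$ and $N=30$. The entries come from the formulas and involve no simulation or further tuning. For comparison, (1) gives $n\cdot\mathrm{Err}=0.582$ for every $m$, always with $\delta>0$.

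| Design | $\delta$ | $m=1$ | $m=10^2$ | $m=10^4$ | $m=10^6$ |
|---|---|---|---|---|---|
| Algorithm 1, (P) | $0$ | 12.1 | 3.12 | 3.08 | 3.08 |
| Algorithm 1, (NB) | $0$ | – | 1.17 | 0.676 | 0.601 |
| Algorithm 2 | $0$ | – | – | 0.096 | 0.00096 |
| Tuned Bernoulli | $10^{-7}$ | – | 3.22 | 0.032 | 0.00032 |

*Table 1. Values of $n\cdot\mathrm{Err}$. A dash means that the design's hypothesis fails.*

## 5 Related Work

**Sampling privacy.** Chaudhuri and Mishra [10] related the privacy of a random sample to the presence of rare values. Li, Qardaji and Su [2] and Bharadwaj and Cormode [3] combined sampling with the suppression of small counts. Their mechanisms need no minimum-count assumption, but they need a thresholding step beyond summation. Bonnéry and Jamme [4] computed the exact privacy parameters of simple random sampling for binary data with a restricted total. These works analyse given designs, whereas Theorem 3.1 optimizes over all of them.

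**Random multiplicities and weights.** The closest precedent for Algorithm 1 that we know is Hoshino's work on quasi-multinomial sampling [11]. As we recall it, he obtains pure DP with a number of dummy records per cell that stays bounded as the sample grows. We have not been able to check his exact statement. That distribution is closely related to our choice (P), so we do not claim the idea of using such tails for pure DP. The choice (NB) is what yields the optimal constant. The Dirichlet mechanism [12] gives approximate DP in the interior of the simplex. On histograms it is a design with normalized gamma weights, so our lower bound applies to it.

**Distributed and heavy-tailed noise.** Distributed noise generation goes back to [13]; see [14] for recent constructions. Theorem 3.5 is a binomial-noise calculation in the spirit of [13], [15]. Polynomially decaying noise is known to give pure DP when the noise scale depends on the data [16], [17], and Algorithm 2 carries this idea over to positive weights. Group privacy is a standard source of lower bounds [18]. Our argument combines it with the nonnegativity of the weights and with what the other coordinates reveal about them.

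## 6 Conclusion

We determined the optimal error of private frequency estimation by data-independent sampling, up to a constant factor. For pure DP on large domains, we also found the asymptotically sharp constant. The lower bounds concern the weighted-frequency estimates of Definition 2.1, and they do not cover data-dependent sampling or general nonlinear estimators. The constants in Theorem 3.1 are not optimized, and its extension to large $\epsilon$ remains open.

## Appendix A: Reduction to Exchangeable Designs

Permuting a design's weights uniformly at random is equivalent to running it on a randomly permuted data set. This preserves $(\epsilon,\delta)$-DP and does not increase the error. Unless stated otherwise, we therefore assume that $w$ is exchangeable. We also assume that the error is finite, so the weights have finite second moments.

**Lemma A.1.** For every integer $1\le k\le n/N$,
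$$\mathbb E(w_1+\dots+w_k-k)^2\le\frac{kn\,\mathrm{Err}}{1-1/N-1/n}.$$

*Proof.* For every $k\le n$, the left side equals $kF(k)$, where
$$F(k)=\mathbb E(w_1-1)^2+(k-1)\,\mathbb E(w_1-1)(w_2-1).$$
The function $F$ is affine, and it is nonnegative at $1,\dots,n$. Take a data set whose counts differ by at most one. It is admissible, and $g=\sum_j\Pi_j^2/n$ lies in $[n/N,\,n/N+1]$. For $k\le n/N$, using $F(n)\ge0$,
$$n\,\mathrm{Err}\ge\sum_j\frac{\Pi_j}nF(\Pi_j)=F(g)\ge\frac{n-g}{n-k}F(k)\ge\Big(1-\frac1N-\frac1n\Big)F(k).\qquad∎$$

## Appendix B: The Lower Bound in Theorem 3.1

We first show that constant-probability accuracy forces a strong lower-tail bound.

**Lemma B.1.** Let $m\ge2$, $n\ge4m$ and $u\ge1$. Fix a list of $n$ nonnegative reals, and let $Y_k$ be the sum of $k$ entries drawn without replacement. Suppose that
$$\Pr[|Y_m-m|>u]\le1/200.\tag{8}$$
Then, for every integer $0\le t\le m$ and every $0<s\le2$,
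$$\Pr[Y_{m+t}\le m+u]\le\exp(-st+27su+628s^2u^2).$$

*Proof.* The claim is trivial for $u>m$, so assume $u\le m$.

*Step 1: at least half of the entries are at most $8$.* Otherwise, the number of entries above $8$ among $m$ draws has mean above $m/2$. Being at most $m$, it exceeds $m/4$ with probability at least $1/3$. On that event $Y_m>2m\ge m+u$, contradicting (8).

*Step 2: symmetrization.* Draw $a_1,\dots,a_m,a'_1,\dots,a'_m$ without replacement, with $Y_m=\sum_ia_i$. Put
$$\Delta=\sum_i(a_i-a_i'),\qquad Q=\sum_i(a_i-a'_i)^2.$$
By (8), $\Pr[|\Delta|>2u]\le1/100$. Given the unordered pairs, $\Delta$ is a sum with independent uniform signs. Its second moment is $Q$, and its fourth moment is at most $3Q^2$. If $Q>0$, (F5) gives $\Delta^2>Q/4$ with conditional probability at least $3/16$. Therefore
$$\Pr[Q>16u^2]\le\frac{16}{300}<\frac1{18}.\tag{9}$$

*Step 3: truncation.* Replace every entry by its minimum with $12u$, and mark the resulting quantities with a tilde. Condition on the first $m$ draws, and suppose that some $a_i$ exceeds $12u$. By Step 1, the partner of the first such draw is at most $8$ with probability at least $(n/2-m)/(n-m)\ge1/3$. In that case $Q>16u^2$. Hence (9) gives
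$$\Pr[\tilde Y_m\ne Y_m]\le1/6.\tag{10}$$

*Step 4: the truncated variance and mean.* Let $\eta$ and $\tau^2$ be the mean and variance of one uniformly drawn truncated entry. We have $\tilde Q\le Q$ and $\mathbb E\tilde Q\ge2m\tau^2$, and each summand of $\tilde Q$ is at most $144u^2$.

For two different summands, dropping the requirement that their index pairs be disjoint bounds the expectation of their product by $\frac{n(n-1)}{(n-2)(n-3)}$ times the product of their expectations. This factor is below $2$ because $n\ge8$. Thus
$$\mathbb E\tilde Q^2\le144u^2\,\mathbb E\tilde Q+2(\mathbb E\tilde Q)^2.$$
If $\mathbb E\tilde Q\ge144u^2$, then (F5) gives $\Pr[\tilde Q>72u^2]\ge1/12$, contradicting (9). So $m\tau^2\le72u^2$.

Since $\mathrm{Var}\,\tilde Y_m\le m\tau^2$, Chebyshev's inequality gives $\Pr[|\tilde Y_m-m\eta|>12u]\le1/2$. This probability and those in (8) and (10) sum to less than $1$. Some outcome therefore avoids all three events, which shows that $m|\eta-1|\le13u$.

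*Step 5: the lower tail.* A uniformly drawn truncated entry $\tilde a$ is nonnegative, so $s(1-\tilde a)\le2$. Since $e^z\le1+z+2z^2$ for all $z\le2$, and $m\ge2$,
$$\mathbb Ee^{s(1-\tilde a)}\le1+s(1-\eta)+2s^2\big(\tau^2+(1-\eta)^2\big)\le\exp\Big(\frac{13su+314s^2u^2}m\Big).$$
Now use $\tilde Y_{m+t}\le Y_{m+t}$, Markov's inequality, (F3) and $m+t\le2m$:
$$\Pr[Y_{m+t}\le m+u]\le e^{s(u-t)}\,\mathbb Ee^{s(m+t-\tilde Y_{m+t})}\le e^{-st+27su+628s^2u^2}.\qquad∎$$

*Proof of the lower bound.* Take an exchangeable $(\epsilon,\delta)$-DP design, and put $b=\sqrt{8mn\,\mathrm{Err}}$. We must show that $\epsilon^2b^2\ge c'L$ for an absolute constant $c'>0$. By Lemma A.1,
$$\mathbb E(w_1+\dots+w_k-k)^2\le b^2\qquad\text{for }k\le2m.\tag{11}$$

For $0\le t\le m$, let $P_t$ be the law of $X$ when item $1$ has $m+t$ holders, items $2,\dots,N-1$ have $m$ holders each, and item $N$ has the rest. All these data sets are admissible. Applying privacy $t$ times gives, for every event $E$,
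$$P_0(E)\le e^{\epsilon t}\big(P_t(E)+\delta/\epsilon\big).\tag{12}$$

*A first bound.* Take $t=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $E=\{X_1\le m+t/2\}$. With $z=4b^2/t^2$, inequalities (11) and (12) give $1-z\le e(z+1/4)$. Hence $z>1/12$, and
$$\epsilon b\ge1/14.\tag{13}$$
This proves the claim when $L<32000$. Assume from now on that $L\ge32000$.

*The test event.* Put $u=50b$, so that $u\ge\epsilon u\ge1$ by (13). Put $t=\lfloor L/(6400\epsilon)\rfloor\le m$. Let $E$ be the event that both of the following hold:

- $X_1\le m+u$;
- at most $(N-2)/800$ of the indices $j\in\{2,\dots,N-1\}$ have $|X_j-m|>u$.

By (11) and Markov's inequality, $P_0(E)\ge1-\frac1{2500}-\frac{800}{2500}>\frac12$.

To bound $P_t(E)$, condition on the sorted list of weights. The vector $w$ is then a uniform permutation of this list. There are two cases.

- Suppose the list satisfies (8). Lemma B.1 with $s=2\epsilon$, together with $\epsilon u\ge1$, bounds the conditional probability of $E$ by $\exp(-2\epsilon t+2566\epsilon^2u^2)$.
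- Suppose it does not. Then one of the events $Y_m>m+u$ and $Y_m<m-u$ has probability above $1/400$. Apply (F4) to the indicators of this one-sided event for $X_2,\dots,X_{N-1}$. The conditional probability of $E$ is at most $e^{-(N-2)/3200}$.

Substituting into (12),
$$\frac12\le e^{-\epsilon t+2566\epsilon^2u^2}+e^{\epsilon t}\big(e^{-(N-2)/3200}+\delta/\epsilon\big).$$
Since $\epsilon t\le L/6400$, $N\ge L$ and $\delta/\epsilon\le e^{-L}$, the second term is at most $3e^{-L/6400}<1/4$. Consequently
$$2566\,\epsilon^2u^2\ge\epsilon t-\ln4\ge\frac L{6400}-1-\ln4\ge\frac L{12800}.$$
As $u=50b$, this proves the claim. ∎

## Appendix C: The Lower Bounds in Theorem 3.2

*The impossibility claim in (a).* For an exchangeable design, $\mathbb EX_1=\Pi_1\mathbb Ew_1$. Pure DP for neighbours with $\Pi_1=m+1$ and $\Pi_1=m$ gives $(m+1)\mathbb Ew_1\le e^\epsilon m\,\mathbb Ew_1$. If $\epsilon'<0$, this forces $w\equiv0$, and the same then holds before symmetrization. ∎

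For (c), we use the following consequence of the Cauchy–Schwarz inequality $(\mathbb EZ)^2\le\Pr[Z\ne0]\,\mathbb EZ^2$:
$$\Pr[Z=0]\ge e^{-\epsilon}\quad\Longrightarrow\quad\mathrm{Var}\,Z\ge\frac{(\mathbb EZ)^2}{e^\epsilon-1}.\tag{14}$$

*Part (c), independent weights.* Here we do not symmetrize. Fix a user $i$, and take neighbours in which she does and does not hold item $1$. By independence, the two expectations of $e^{-sX_1}$ differ by the factor $\mathbb Ee^{-sw_i}$. Pure DP therefore gives $\mathbb Ee^{-sw_i}\ge e^{-\epsilon}$ for all $s>0$. Letting $s\to\infty$ gives $\Pr[w_i=0]\ge e^{-\epsilon}$. The claim follows from (14) and $\mathrm{Err}=n^{-2}\sum_i\mathrm{Var}\,w_i$. ∎

*Part (c), arbitrary designs.* Take exchangeable $\epsilon$-DP designs with $N\to\infty$ and $n\,\mathrm{Err}\to R<\infty$. By Lemma A.1 with $k=1$, the second moments of the weights are bounded. Along a subsequence, their finite-dimensional laws converge to those of an infinite exchangeable sequence $\omega_1,\omega_2,\dots$ in $[0,\infty)$. By de Finetti's theorem, this sequence is i.i.d. given a random law $\nu$.

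Put $Z=\omega_1+\dots+\omega_m$ and $Z'=Z+\omega_{m+1}$. Let $Z_1,Z_2,\dots$ be the sums over successive further blocks of $m$ terms. Fix $k$. For $N\ge k+2$, the analogues of $(Z,Z_1,\dots,Z_k)$ and $(Z',Z_1,\dots,Z_k)$ before the limit are the first $k+1$ coordinates of $X$ on two neighbours. Hence, for every bounded continuous $g\ge0$ on $[0,\infty)^{k+1}$,
$$\mathbb Eg(Z,Z_1,\dots,Z_k)\le e^\epsilon\,\mathbb Eg(Z',Z_1,\dots,Z_k).$$

Fix $s>0$, put $\phi=\int e^{-sx}\,d\nu(x)>0$, and choose
$$g(z,z_1,\dots,z_k)=e^{-sz}\Big(e^{-\epsilon m}-\frac1k\sum_{j=1}^ke^{-sz_j}\Big)_+.$$
Let $k\to\infty$. The conditional law of large numbers and bounded convergence give
$$\mathbb E\big[\phi^m(1-e^\epsilon\phi)(e^{-\epsilon m}-\phi^m)_+\big]\le0.$$
The integrand is positive when $\phi<e^{-\epsilon}$ and zero otherwise. So $\phi\ge e^{-\epsilon}$ almost surely. Letting $s\to\infty$ through the integers gives $\nu(\{0\})\ge e^{-\epsilon}$ almost surely.

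Finally, Lemma A.1 with $k=m$ and Fatou's lemma give $\mathbb E(Z-m)^2\le mR$. Let $\mu_\nu$ and $\sigma^2_\nu$ be the mean and variance of $\nu$. By (14),
$$R\ge\mathbb E\big[m(\mu_\nu-1)^2+\sigma_\nu^2\big]\ge\min_{y\in\mathbb R}\Big(m(y-1)^2+\frac{y^2}{e^\epsilon-1}\Big)=\frac1{e^\epsilon-1+1/m}.\qquad∎$$

## References

[1] M. Yang, I. Tjuawinata, K.-Y. Lam, T. Zhu and J. Zhao, "Fair and differentially private distributed frequency estimation," arXiv:2104.05974, 2021.

[2] N. Li, W. Qardaji and D. Su, "On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy," *ASIACCS*, 2012. arXiv:1101.2604.

[3] A. Bharadwaj and G. Cormode, "Sample and threshold differential privacy: Histograms and applications," *AISTATS*, 2022. arXiv:2112.05693.

[4] D. Bonnéry and J. Jamme, "Differential privacy and survey sampling," arXiv:2506.14620, 2025.

[5] M. Dwass, "The total progeny in a branching process and a related random walk," *J. Appl. Probab.*, vol. 6, 1969.

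[6] M. C. K. Tweedie, "Statistical properties of inverse Gaussian distributions I," *Ann. Math. Statist.*, vol. 28, 1957.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[8] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[9] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.

[10] K. Chaudhuri and N. Mishra, "When random sampling preserves privacy," *CRYPTO*, 2006.

[11] N. Hoshino, work on quasi-multinomial sampling under differential privacy (cited from memory).

[12] P. Gohari, B. Wu, M. Hale and U. Topcu, "The Dirichlet mechanism for differential privacy on the unit simplex," arXiv:1910.00043, 2019.

[13] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

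[14] C. Harrison and P. Manurangsi, "Infinitely divisible noise for differential privacy: Nearly optimal error in the high ε regime," *FORC*, 2025.

[15] V. Balcer and A. Cheu, "Separating local and shuffled differential privacy via histograms," *ITC*, 2020.

[16] K. Nissim, S. Raskhodnikova and A. Smith, "Smooth sensitivity and sampling in private data analysis," *STOC*, 2007.

[17] M. Bun and T. Steinke, "Average-case averages: Private algorithms for smooth sensitivity and mean estimation," *NeurIPS*, 2019.

[18] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.
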